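\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corl}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathcal C}
\renewcommand{\P}{\mathcal P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eop}{\hfill$\square$}

\title{Inefficiency Makes Cooperation Stable: Thresholds for Coalition Formation in Symmetric Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coalition formation among $N$ identical atomic players who choose from a common set of routes with nondecreasing latencies. A coalition pays $\beta$ for each member beyond the first, coalitions play a Nash equilibrium against each other, and deviating groups are pessimistic. Sultana and Kavitha showed that such a game may have no stable partition. We bound the region in which this can happen. Let $\delta$ bound the delay that one player adds to a route, and let $G$ be the gap between the worst latency under pure selfish routing and the optimal average latency.

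With mixed equilibria admitted, the findings are: a) on any network, if $\beta\ge2\delta$, some partition with at most one non-singleton coalition is stable; b) on any network, if $G\ge(3\sqrt N+6)\delta$, the grand coalition is stable for all $\beta\le NG/(N-1)$, and the all-singleton partition is stable for all larger $\beta$; c) on parallel links, the conclusion of b) needs only $G\ge(N^{1/3}+3)\delta$ for convex latencies and $G\ge5\delta$ for affine ones. As worst-case bounds, all three thresholds on $G$ have the right order, and the cube-root threshold is exact to within $6\delta$. The stability results also hold when only pure equilibria are admitted, provided these exist.
\end{abstract}

\section{Introduction}

Users of a congested network can lower their delays by routing jointly, but coordination is costly and any group may leave an agreement. Sultana and Kavitha \cite{SK} modelled this on parallel links as a partition form game, and asked which partitions no new coalition can block. They proved that in some games every partition is blocked. In five-player computations they saw that a higher communication cost can restore stability, and that partitions with a single non-singleton coalition are the more stable ones. They concluded that the grand coalition is seldom stable in realistic settings. This leaves open when a stable partition exists, and whether one coalition is enough.

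Much of the work on coalitions in congestion games takes the partition as given, and studies the existence and cost of equilibria \cite{HTW,FKS,KS,Wan}. The closest general stability theorem that we know is due to Blocq and Orda \cite{BO}. For additive costs, they find a core allocation when flows are splittable, links are parallel and convex, outsiders are malicious and communication is free. Malicious outsiders in atomic games are studied in \cite{BPJ}. For economies with divisible actions, cores with equilibrium-playing outsiders are nonempty under suitable assumptions \cite{CT,FY,St}. A recurring reason is that outsiders free ride on the coalition, which Wan \cite{Wan} establishes for nonatomic routing on parallel links.

With indivisible players, free riding can fail. A coalition can fill the good links so exactly that an outsider who joins one of them does worse than the average member. This advantage is at most $\delta$ per member, yet it can destroy every partition, however large $N$ is. We show that either of two forces overcomes it, giving exact stability at finite $N$. Throughout, the players share one set of routes and latencies are nondecreasing. Equilibria may be mixed, or pure if pure ones exist.

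The first force is the communication cost. Once $\beta\ge2\delta$, a partition with at most one non-singleton coalition is stable (Theorem~\ref{thm:one}).

The second force is the inefficiency $G$ of selfish routing. Once $G/\delta$ passes a threshold, the game is \emph{all-or-nothing}: the grand coalition is stable up to an explicit value of $\beta$, and the all-singleton partition is stable from that value on. The following table collects Theorems~\ref{thm:main} and~\ref{thm:sharp}, with $N\ge256$ in the last column.

\begin{center}\footnotesize
\begin{tabular}{@{}lcc@{}}
\toprule
 & All-or-nothing & Example with no stable\\
Class of games & if $G/\delta\ge$ & partition at $\beta=0$, $G/\delta\ge$\\
\midrule
Parallel, affine & $5$ & $1-2/N$\\
Parallel, convex & $N^{1/3}+3$ & $N^{1/3}-3$\\
Any network & $3\sqrt N+6$ & $\sqrt N/4-2$\\
\bottomrule
\end{tabular}
\end{center}

These thresholds do not depend on the number of links. In particular, take any single-commodity network with nondecreasing Lipschitz latencies and an inefficient Wardrop equilibrium. If its traffic is divided equally among enough players, a stable partition exists at every communication cost, and the grand coalition is stable whenever communication is cheap (Corollary~\ref{cor:large}).

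\section{Model and Preliminaries}

There are $N\ge2$ players, $M$ links, and a family of routes, each a set of links. Every player picks one route from this family. The paths between a common source and destination are the main example. We speak of \emph{parallel links} when the routes are the single links.

A link $a$ used by $n$ players has latency $c_a(n)\in\mathbb R$, and a player's cost is the sum of the latencies on its route. We assume that
\[
0\le\Delta_a(n):=c_a(n+1)-c_a(n)\le\delta_a ,
\]
and fix $\delta>0$ with $\sum_{a\in p}\delta_a\le\delta$ for every route $p$. We extend $c_a$ to $n=0$ and to $n>N$ by repeating its first and last increments. A latency is convex (concave) if $\Delta_a$ is nondecreasing (nonincreasing). The model of \cite{SK} is the case of parallel links with $c_a=-\mu_a$, where $\mu_a$ is the reward.

A partition $\P$ of the players defines a game in which each coalition $\C\in\P$ routes its members so as to minimize their total expected latency $T_\C$. The coalition also pays $(|\C|-1)\beta$, where $\beta\ge0$.

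We allow two conventions for the Nash equilibria (NEs) of this game. The \emph{mixed convention} admits all NEs. The \emph{pure convention}, used in \cite{SK}, admits only pure ones. Our statements hold under both unless we say otherwise.

Let $\P_k$ consist of one coalition of size $k$ and $N-k$ singletons, called outsiders. As in \cite{SK}, we call $\P_N$ the grand coalition (GC) and $\P_1$ the all-alone partition (ALC). The stability theorems assume:
\begin{center}
(E)\quad each $\P_k$ has an admitted NE.
\end{center}
This is automatic under the mixed convention. It is also automatic on convex parallel links (\cite{HTW}, or Lemma~\ref{lem:chain} below).

\subsection*{The inefficiency gap}
Let $A$ be the minimum, over all profiles, of the average cost of a player. ALC has a pure NE \cite{Ro}. Let $L$ be the largest cost borne by a player in any such NE. Define
\begin{equation}\label{eq:G}
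G:=L-A\ge0,\qquad \beta^*:=\frac{N}{N-1}\,G .
\end{equation}

\section{The Partition Form Game and Stability}

A \emph{configuration} consists of a partition $\P$, an NE of its game, and payments $(\pi_i)$ such that $\sum_{i\in\C}\pi_i=T_\C+(|\C|-1)\beta$ for each $\C\in\P$. A deviating coalition of size $k$ anticipates the latency $\overline T_k$. This is the supremum of its total latency over all partitions containing it and all their NEs.

\begin{defn}[\cite{SK}]
A configuration is \emph{stable} if every nonempty set $\C$ of players satisfies
\begin{equation}\label{eq:stable}
\sum_{i\in\C}\pi_i\le\overline T_{|\C|}+(|\C|-1)\beta .
\end{equation}
A set violating \eqref{eq:stable} \emph{blocks} the configuration. A partition is stable if it belongs to a stable configuration.
\end{defn}

Members of $\P$ satisfy \eqref{eq:stable} automatically. The sign constraint on payoffs in \cite{SK} follows from \eqref{eq:stable} for singletons, since rewards are nonnegative there.

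\subsection{A criterion for stability}
For each $1<k<N$, select one NE of $\P_k$. Write $T_k$ for the latency of the coalition in this NE, and $\lambda_k$ for the largest cost of an outsider. Put $T_1=L$, $T_N=NA$, and
\begin{equation}\label{eq:y}
y_k(\beta):=\frac{T_k+(k-1)\beta}{k},\qquad 1\le k\le N .
\end{equation}
The next lemma adapts the top-coalition argument of \cite{FS,BKS}.

\begin{lemma}\label{lem:top}
Let $k$ minimize $y_k(\beta)$. If $k\in\{1,N\}$, or if $\lambda_k\le y_k(\beta)$, then $\P_k$ is stable.
\end{lemma}
\noindent\textbf{Proof:} Use the selected NE, or for $k=1$ a pure NE attaining $L$, or for $k=N$ an optimum. Share the coalition's cost equally. Then nobody pays more than $y_k$. Any $j$ players together pay at most $jy_k\le jy_j\le\overline T_j+(j-1)\beta$. \eop

\subsection{A criterion for instability}
\begin{lemma}\label{lem:block}
If $\overline T_{N-1}<(N-1)A$, then GC is unstable for every $\beta$, and no partition is stable for sufficiently small $\beta\ge0$.
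\end{lemma}
\noindent\textbf{Proof:} In any configuration the payments total at least $NA$. So the $N-1$ highest payers pay at least $(N-1)A$, and they block when $\beta$ is small. In GC they pay at least $(N-1)A+(N-1)^2\beta/N$. Since $(N-1)^2/N>N-2$, they block for every $\beta$. \eop

\section{Communication Cost Restores Stability}

We first bound the advantage of a coalition over its outsiders. In an NE with random link loads $X_a$, write $u_a=\Ex\,c_a(X_a)$ and $u(p)=\sum_{a\in p}u_a$.

\begin{lemma}\label{lem:imitate}
In every NE of $\P_k$ with $1<k<N$,
\[
\lambda_k-\delta\le\min_p u(p)\le\lambda_k
\quad\text{and}\quad T_k\ge k(\lambda_k-\delta).
\]
\end{lemma}
\noindent\textbf{Proof:} Take an outsider with cost $\lambda_k$, and let $X'_a$ be the load due to all other players. Route $p$ would cost this outsider $\sum_{a\in p}\Ex\,c_a(X_a'+1)$. This lies in $[u(p),u(p)+\delta]$, because $X_a\le X'_a+1\le X_a+1$. Its minimum over $p$ is $\lambda_k$, which proves the first claim.

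Let $x_a$ be the coalition's load on $a$. It is independent of $X_a-x_a$, so $\Ex[c_a(X_a)\mid x_a]$ is nondecreasing in $x_a$. Chebyshev's association inequality gives $\Ex[x_ac_a(X_a)]\ge\Ex[x_a]u_a$. If $p_i$ is the route of member $i$, summing over links yields $T_k\ge\Ex\sum_iu(p_i)\ge k(\lambda_k-\delta)$. \eop

\begin{thm}\label{thm:one}
i) Assume (E). If $\beta\ge2\delta$, then some $\P_k$ is stable.\\
ii) On parallel links with convex latencies, some $\P_k$ is stable whenever $\beta\ge\delta$. A stable configuration with a pure NE can be found in $O(NM)$ arithmetic operations.\\
iii) Under the pure convention, the bound $\delta$ in part (ii) cannot be lowered.
\end{thm}

The proofs of the theorems are in the Appendix.

\medskip\noindent\textbf{Remarks:} (1) The cost that guarantees stability is set by the effect of one player. It does not grow with the gains from cooperation.

(2) A common set of routes is essential. Take two links with latency $c(n)=n$, so that $\delta=1$, and let $N=10m$. A group $P$ of $4m$ players can use only link 1, a group $Q$ of $4m$ players only link 2, and the remaining group $F$ either link. The total latency is at least $50m^2$. However, $P\cup F$, $Q\cup F$ and $P\cup Q$ can guarantee $28m^2$, $28m^2$ and $40m^2$. Adding their three no-blocking constraints gives $50m^2\le48m^2+(N-\frac32)\beta$. Hence no partition is stable for $\beta\le N/50$.

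\section{Stable Partitions at Every Communication Cost}

\begin{defn}
The game is \emph{all-or-nothing} if GC is stable for every $\beta\in[0,\beta^*]$ and ALC is stable for every $\beta\ge\beta^*$.
\end{defn}

Such a game has a stable partition at every $\beta$. Other partitions may be stable as well. Our main result is the following.

\begin{thm}\label{thm:main}
The game is all-or-nothing in each of the following cases:\\
i) (E) holds and $G\ge(3\sqrt N+6)\delta$;\\
ii) the links are parallel, the latencies are convex, and $G\ge(N^{1/3}+3)\delta$;\\
iii) the links are parallel, the latencies are concave, each $\P_k$ has a pure NE, and $G\ge5\delta$. For affine latencies the pure NEs always exist.
\end{thm}

\noindent\textbf{Remarks:} (1) The idea is that a coalition can bring latencies far below $L$ only by keeping some members on bad routes. The outsiders benefit without sharing this burden. When $G$ is large, the burden outweighs the advantage allowed by Lemma~\ref{lem:imitate}. Part (ii) also exploits the multiplicity of NEs: we construct an NE in which the coalition's gain on each good link is bounded by its marginal cost on the bad ones.

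(2) On parallel links under the pure convention, $\overline T_1=L$, and every player pays at least $L-\delta$ in every NE of ALC (Lemma~\ref{lem:slots}). So a singleton blocks GC when $\beta>\beta^*$, and GC blocks ALC when $(N-1)\beta<N(G-\delta)$. In this setting, whenever the theorem applies, \emph{GC is stable if and only if $\beta\le\beta^*$}.

\subsection*{Large populations}
Fix the routes and nondecreasing Lipschitz functions $\ell_a$ on $[0,1]$, and let $c_a(n)=\ell_a(n/N)$. For one unit of divisible flow, let $O$ be the optimal average latency. Let $W$ be the latency of the used routes in a Wardrop equilibrium, which is the same in all such equilibria \cite{BMW}.

\begin{corl}\label{cor:large}
In this setting, under the mixed convention:\\
a) For each $\beta>0$, some $\P_k$ is stable for all large $N$.\\
b) If $W>O$, the game is all-or-nothing for all large $N$, and $\beta^*\to W-O$.
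\end{corl}
\noindent\textbf{Proof:} We may take $\delta=\kappa/N$ for a constant $\kappa$, so (a) follows from Theorem~\ref{thm:one}. By continuity and rounding, $A\to O$. In a pure NE of ALC, every used route is within $\delta$ of the shortest route. Hence every limit point of the normalized NE flows is a Wardrop equilibrium, and $L\to W$. Thus $G\to W-O$ while $(3\sqrt N+6)\delta\to0$, and Theorem~\ref{thm:main}(i) applies. \eop

\section{Games with No Stable Partition}

We now show that the thresholds are of the right size. Write $t_+=\max(t,0)$.

\smallskip\noindent\emph{Example 1 (parallel, affine).} For $N\ge3$, take $N-1$ links with latency $n-1$. Here $\delta=1$.

\smallskip\noindent\emph{Example 2 (parallel, convex).} For $N\ge8$, put $J=\lfloor N^{1/3}\rfloor$ and $g=J-1$. Write $N-1=(J+1)r+s$ with integers $r$ and $0\le s\le J$. Take
\begin{align*}
c_0(n)&=g+\tfrac{r}{r+s}(n-r-s)_+,\\
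c_a(n)&=(n-r)_+,\qquad a=1,\dots,J .
\end{align*}
Here $\delta=1$.

\smallskip\noindent\emph{Example 3 (three parallel links).} For $N\ge256$, put $s=\lfloor\sqrt N/2\rfloor-1$, $r=2s$, $g=s+\frac34$ and $K=N-2r-2$. Take
\begin{gather*}
c_1(n)=2+2(n-K)_+,\qquad c_2(n)=g+2\cdot\mathbf 1_{\{n>r\}},\\
c_3(n)=(2(n-r)-1)_+ .
\end{gather*}
Here $\delta=2$.

\smallskip\noindent\emph{Example 4 (two stages, convex).} For $N=2r+1\ge5$, put $g=\lceil\sqrt r\,\rceil-1$. A route uses one link from each of two stages. The first stage has two links with latency $(n-r)_+$. The second has one link with latency $(n-N+g)_+$ and one with constant latency $g$. Here $\delta=2$.

\begin{thm}\label{thm:sharp}
In each example, GC is unstable for every $\beta$, and no partition is stable for sufficiently small $\beta\ge0$. The ratio $G/\delta$ equals $1-2/N$ in Example 1, exceeds $N^{1/3}-3$ in Example 2, and exceeds $\sqrt N/4-2$ in Examples 3 and 4.
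\end{thm}

\noindent\textbf{Remarks:} (1) Fix $N\ge8$. Over convex parallel-link games that lack a stable partition for some $\beta$, the supremum of $G/\delta$ lies within $3$ of $N^{1/3}$. By Examples 3 and 4, the order becomes $\sqrt N$ (under the mixed convention) if either convexity or the parallel structure is dropped.

(2) Theorem~\ref{thm:one} does need intermediate coalition sizes. Take Example 2 with pure NEs and $\delta\le\beta\le G-\delta$. Both GC and ALC are unstable, so some $\P_k$ with $1<k<N$ is stable.

\section*{Conclusions}
In a symmetric congestion game with nondecreasing latencies and satisfying (E), stable partitions can be absent only if both $\beta<2\delta$ and $G<(3\sqrt N+6)\delta$. Outside this region, one coalition suffices. On convex parallel links the region shrinks to $\beta<\delta$ and $G<(N^{1/3}+3)\delta$.

We have not classified the games inside the region. For instance, the equally shared rewards $\mu_a/n$ of \cite{SK} have $\delta=\mu_1/2$ and $G<2\delta$, so Theorem~\ref{thm:main} does not apply to them. The instability found there belongs to a regime in which one player's effect is comparable to the whole per-player gain from cooperation. With many small players and inefficient selfish routing, the grand coalition is stable whenever communication is cheap.

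\section*{Appendix}

\subsection*{A special equilibrium on convex parallel links}
Consider a pure profile of $\P_k$ on parallel links. Let $n_a$ be the load of link $a$, and $x_a$ the number of coalition members on it. For $1\le x\le n$ define
\[
m_a(x,n):=c_a(n)+(x-1)\Delta_a(n-1).
\]
The coalition saves $m_a(x_a,n_a)$ by removing a member from $a$, and pays $m_a(x_a+1,n_a+1)$ to add one. For convex latencies, $m_a$ is nondecreasing in both arguments.

\begin{lemma}\label{lem:chain}
On convex parallel links, each $\P_k$ with $k<N$ has a pure NE with the following properties. Here $\lambda$ is the largest cost of an outsider and $\theta$ is some number.
\begin{itemize}
\item[(S1)] $c_a(n_a+1)\ge\lambda$ for all $a$.
\item[(S2)] $m_a(x_a+1,n_a+1)\ge\theta$ for all $a$, and $m_a(x_a,n_a)\le\theta$ if $x_a>0$.
\item[(S3)] If $x_a>0$ and $c_a(n_a)<\lambda$, then $m_a(x_a,n_a+1)\le\theta$.
\item[(S4)] Some coalition member has latency at least $\lambda$.
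\end{itemize}
In particular,
\begin{equation}\label{eq:chain}
T_k\ge k\lambda-(k-1)\delta .
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} By (S1) the outsiders play best responses. The coalition's cost is a sum of convex functions of the $x_a$, so by (S2) it plays a best response too. By (S1) every latency $c_a(n_a)$ is at least $\lambda-\delta$, which with (S4) gives \eqref{eq:chain}. It remains to construct profiles satisfying (S1)--(S4).

For $k=1$, take a pure NE of ALC. Let the coalition be a player with the highest cost, and let $\theta$ be this cost. All four properties hold, (S3) vacuously.

Suppose they hold for some $k\le N-2$. Raise $\theta$ to $\min_bm_b(x_b+1,n_b+1)$, which preserves them, and let $b$ attain the minimum. Let $a$ be a link carrying an outsider with cost $\lambda$. We recruit one outsider into the coalition, and first check the properties with the old value of $\lambda$. All loads below are those before the step.

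\emph{Case 1: $m_a(x_a+1,n_a)\le\theta$.} Recruit an outsider on $a$ and leave it there. On $a$, (S2) follows from the case assumption and monotonicity, and (S3) is vacuous. The total loads are unchanged, so (S1) and (S4) persist.

\emph{Case 2: Case 1 fails and $b$ carries an outsider.} Recruit this outsider and leave it there. On $b$, (S3) reads $m_b(x_b+1,n_b+1)\le\theta$, which holds with equality. Then (S2) follows by monotonicity. Again (S1) and (S4) persist.

\emph{Case 3: otherwise.} Now $a\ne b$. Recruit an outsider on $a$ and move it to $b$. On $b$, (S1) and (S2) follow from monotonicity and $m_b(x_b+1,n_b+1)=\theta$. The new latency $c_b(n_b+1)$ is at least $\lambda$, so (S3) is vacuous on $b$ and (S4) holds. On $a$, the new load is $n_a-1$, and (S1) reads $c_a(n_a)\ge\lambda$. The first half of (S2) holds because Case 1 fails. If $x_a>0$, then $m_a(x_a,n_a-1)\le m_a(x_a,n_a)\le\theta$, which gives the second half of (S2) and also (S3).

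In no case does the cost of a remaining outsider increase. So updating $\lambda$ can only lower it, and this preserves (S1)--(S4). \eop

\subsection*{Proof of Theorem~\ref{thm:one}}
\noindent\textbf{Part (i):} Select any NEs. For $1<k<N$, Lemma~\ref{lem:imitate} gives $y_k\ge\lambda_k-\delta+\beta/2\ge\lambda_k$. Apply Lemma~\ref{lem:top}.

\noindent\textbf{Part (ii):} Select the NEs of Lemma~\ref{lem:chain}. By \eqref{eq:chain}, $y_k\ge\lambda_k$ when $\beta\ge\delta$, and Lemma~\ref{lem:top} applies. A pure NE of ALC and an optimum are found by inserting players greedily, by latency and by marginal cost respectively. Each insertion and each recruitment takes $O(M)$ operations.

\noindent\textbf{Part (iii):} Take three players, two links with latency $n-1$, and $\beta<1=\delta$. A pair pays $1$ if it splits and at least $2$ otherwise, so $\overline T_2=1$. Since $A=2/3$, GC is unstable by Lemma~\ref{lem:block}. In $\P_2$, the outsider and the higher-paying member together pay at least $1+(1+\beta)/2>1+\beta$. In a pure NE of ALC, two players share a link and pay $2>1+\beta$. So every configuration is blocked. \eop

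\subsection*{Proof of Theorem~\ref{thm:main}}
Scale so that $\delta=1$. For $1<k<N$ and the selected NE of $\P_k$, write
\[
\lambda=\lambda_k,\qquad h=L-\lambda,\qquad E=T_k-k\lambda .
\]
Thus $h$ is the improvement enjoyed by the outsiders, and $E$ is the coalition's excess burden.

\begin{lemma}\label{lem:reduce}
The game is all-or-nothing if, for each $1<k<N$,
\begin{equation}\label{eq:alt}
kh-E\le(k-1)G\qquad\text{or}\qquad E\ge h .
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} By \eqref{eq:G} and \eqref{eq:y}, $y_1(\beta^*)=y_N(\beta^*)=L$, and for $1<k<N$,
\[
k\,(y_k(\beta^*)-L)=E-kh+(k-1)\beta^* .
\]
Under the first alternative this is nonnegative, since $\beta^*\ge G$. For the second, note that the total latency in the NE is at most $N\lambda+E$ and at least $NA$. Hence $(N-1)\beta^*\ge Nh-E$, and
\[
E-kh+(k-1)\beta^*\ge\frac{N-k}{N-1}(E-h)\ge0 .
\]
So both $1$ and $N$ minimize $y_k(\beta^*)$. The slope of $y_k$ in $\beta$ is $1-1/k$, which increases with $k$. Therefore $N$ is a minimizer for $\beta\le\beta^*$, and $1$ is a minimizer for $\beta\ge\beta^*$. Apply Lemma~\ref{lem:top}. \eop

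\medskip
Fix a pure NE of ALC attaining $L$, with loads $z_a$.

\medskip\noindent\textbf{Part (i):} Select any NEs. By Lemma~\ref{lem:imitate}, $E\ge-k$. If $h\le G/2-1$, then $kh-E\le kG/2\le(k-1)G$. So assume $h>G/2-1$, which implies $h>\sqrt{2N}+2$.

We compare the two equilibria by the usual monotonicity argument. Put $v_a=c_a(z_a)$ and $v(p)=\sum_{a\in p}v_a$. The player with cost $L$ has no better route, so $v(p)\ge L-1$ for all $p$. Define
\[
D_a=\Ex\big[(z_a-X_a)(v_a-c_a(X_a))\big]\ge0 .
\]
The increments of $c_a$ lie in $[0,\delta_a]$, so by Jensen's inequality
\[
\delta_aD_a\ge\Ex\big[(v_a-c_a(X_a))^2\big]\ge(v_a-u_a)^2 .
\]
Expand $\sum_aD_a$ and regroup each term by players. Lemma~\ref{lem:imitate} gives
\begin{align*}
\sum_aD_a&=\sum_a\Big(z_av_a+\Ex[X_ac_a(X_a)]-z_au_a-\Ex[X_a]v_a\Big)\\
&\le NL+(N\lambda+E)-N(\lambda-1)-N(L-1)\\
&=E+2N .
\end{align*}
By the same lemma, some route $p$ has $u(p)\le\lambda$. The Cauchy--Schwarz inequality yields
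\[
h-1\le v(p)-u(p)\le\sum_{a\in p}\sqrt{\delta_aD_a}\le\sqrt{E+2N}.
\]
Since $2N<(h-2)^2$ and $h>3$, we get $E\ge(h-1)^2-(h-2)^2=2h-3\ge h$. Thus \eqref{eq:alt} holds.

\medskip\noindent\textbf{Preparation for parts (ii) and (iii):} Call a pair $(a,n)$ with $n\ge1$ a \emph{slot}, and call it \emph{low} if $c_a(n)<L$. A pure profile occupies the $N$ slots with $n\le n_a$.

\begin{lemma}\label{lem:slots}
On parallel links there are at most $N-1$ low slots. In a pure NE of any partition, a singleton pays at most $L$. In a pure NE of ALC, everyone pays at least $L-\delta$.
\end{lemma}
\noindent\textbf{Proof:} We have $c_a(z_a+1)\ge L$ for all $a$. So $z$ occupies every low slot, and it also occupies a slot with latency $L$. This gives the first claim. Any $N-1$ players leave some link $a$ with load below $z_a$, where a singleton would pay at most $c_a(z_a)\le L$. Finally, by the first claim some player pays at least $L$ in any pure profile. In an NE of ALC this forces $c_a(n_a+1)\ge L$ for all $a$, and hence $c_a(n_a)\ge L-\delta$. \eop

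\medskip
In part (ii), select the NEs of Lemma~\ref{lem:chain}. In part (iii), select any pure NEs. In both cases (S1) holds, so every member has latency at least $\lambda-1$. Also $h\ge0$, and $G\ge2$.

If $h=0$, then $kh-E\le k\le(k-1)G$. If $h>0$, some player has latency at least $L$, and this player is a coalition member. Hence $E\ge h-(k-1)$, that is, $kh-E\le(k-1)(h+1)$. So \eqref{eq:alt} holds whenever $h\le G-1$.

From now on let $h>G-1$ and $H=\lfloor h\rfloor$. We must show that $E\ge h$. Call a link $a$ \emph{cheap} if $x_a>0$ and $c_a(n_a)<\lambda$, and let $J$ be the number of cheap links. Call a link $b$ \emph{dear} if $n_b>0$ and $c_b(n_b)\ge L$. A dear link carries no outsider. For such a link put $h_b=c_b(n_b)-\lambda\ge h$, and let $\rho_b\le x_b$ count its occupied slots that are not low.

Each cheap link has at least $H$ unoccupied low slots, and $N-\sum_b\rho_b$ low slots are occupied. By Lemma~\ref{lem:slots},
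\begin{equation}\label{eq:count}
R:=\sum_{b\text{ dear}}x_b\ \ge\sum_{b\text{ dear}}\rho_b\ \ge\ JH+1 .
\end{equation}
Define the coalition's loss and gain by
\[
\Lambda=\sum_{b\text{ dear}}x_bh_b,\qquad
\Gamma=\sum_{a\text{ cheap}}x_a(\lambda-c_a(n_a)).
\]
Then $E\ge\Lambda-\Gamma$, $\Lambda\ge Rh$ and $\Gamma\le N$. If $J=0$ we are done, so let $J\ge1$.

\medskip\noindent\textbf{Part (ii):} Here $H>G-2\ge N^{1/3}+1$, and in particular $H\ge3$. Let $w\ge h$ be the least $h_b$. Applying (S2) to a dear link attaining $w$ gives $\theta\le\lambda+w+1+R$. On a cheap link, (S1) and (S3) give
\begin{align*}
x_a(\lambda-c_a(n_a))&\le x_a\Delta_a(n_a)=m_a(x_a,n_a+1)-c_a(n_a)\\
&\le\theta-\lambda+1\le w+R+2 .
\end{align*}
Suppose that $E<h$. Since $\Lambda\ge Rw$ and $h\le w$,
\begin{equation}\label{eq:squeeze}
(R-1)w<\Gamma\le J(w+R+2).
\end{equation}
Dividing by $R-1\ge JH$ gives $w<J+(w+3)/H$. Therefore
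\[
J>w\Big(1-\frac1H\Big)-\frac3H\ge H-2,
\]
so $J\ge H-1$. Now \eqref{eq:count} and \eqref{eq:squeeze} give
\[
N\ge\Gamma>JH^2\ge(H-1)^3>N ,
\]
a contradiction.

\medskip\noindent\textbf{Part (iii):} Here $h\ge H\ge4$. Let $\theta$ be the least value of $m_b(x_b+1,n_b+1)$ over dear links, and put $\tau=\theta-\lambda+2>0$. The coalition does not gain by moving a member from a cheap link $a$ to a dear link, so $m_a(x_a,n_a)\le\theta$. By (S1) and concavity,
\begin{align*}
x_a(\lambda-c_a(n_a))&\le(x_a-1)\Delta_a(n_a-1)+1\\
&\le\theta-c_a(n_a)+1\le\tau .
\end{align*}
Hence $\Gamma\le J\tau$.

On a dear link, $\tau\le h_b+3+x_b\Delta_b(n_b)$. Concavity also gives
\[
(\rho_b-1)\Delta_b(n_b)\le c_b(n_b)-c_b(n_b-\rho_b+1)\le h_b-h .
\]
Using $\rho_b\le x_b$ and $h\ge4$, we obtain
\[
\rho_b\tau\le x_b(h_b+3)+x_b(h_b-h+1)\le2x_bh_b .
\]
Summing and using \eqref{eq:count} gives $2\Lambda\ge4J\tau\ge4\Gamma$. Thus $E\ge\Lambda/2\ge Rh/2\ge h$. Affine latencies are also convex, so for them Lemma~\ref{lem:chain} supplies the pure NEs. \eop

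\subsection*{Proof of Theorem~\ref{thm:sharp}}
We show that in every NE of $\P_{N-1}$, pure or mixed, the coalition pays at most some fixed amount below $NA-A$. Lemma~\ref{lem:block} then applies. A pure NE of $\P_{N-1}$ exists in Examples 1, 2 and 4 by Lemma~\ref{lem:chain}, applied to each stage in Example 4. For Example 3 we find one below.

\medskip\noindent\textbf{Example 1:} Here $NA=2$ and $L=1$. By placing one member on each link, the coalition pays $1<2-2/N$.

\medskip\noindent\textbf{Example 2:} Since $N\ge J^3$, we have $r\ge J^2-J$. The total cost of each link is convex in its load. The marginal costs are $0$ for $Jr$ players and $g$ for $r+s$ players, and the next smallest is $r+1$. Hence
\[
NA=(r+s)g+r+1,\quad N-NA=r-s(J-2)>0 ,
\]
so $A<1$. The coalition can put $r+s$ members on link $0$ and $r$ on each other link. Wherever the outsider goes, the coalition pays $(r+s)g+r=NA-1<NA-A$.

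In any pure profile, either link $0$ is used or some other link has load at least $N/J>r+g$. So $L\ge g$, and $G>J-2>N^{1/3}-3$.

\medskip\noindent\textbf{Example 3:} Here $s\ge7$, $g>7$ and $K\ge4s^2$. Call $K,r,r$ the capacities of the three links, and let $B=2K+rg$ be the cost of filling them. A player within capacity has marginal cost at most $g$, and a player beyond capacity has marginal cost above $g$. So an optimum fills all capacities and places two more players.

These two add $2g+2r+4=3r+\frac{11}2$ if both use link 2, and $3r+6$ if both use link 3. They add $g+3r+3$ if they use one each, and more than $2K$ if either uses link 1. Hence $NA=B+3r+\frac{11}2$, and $K\ge4s^2$ gives $A<\frac52$.

In any pure profile, either link 2 is used, or link 1 or link 3 exceeds its capacity by at least $s+1$. So $L\ge g$, and $G>s-\frac74>2(\sqrt N/4-2)$.

Let the outsider use link $a$ with probability $q_a$. Let $(x_1,x_2,x_3)$ be any pure best response of the coalition. It has sum $K+2r+1$ and minimizes
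\[
\sum_ax_a\big(c_a(x_a)+q_a\Delta_a(x_a)\big).
\]
Moving one member rules out three possibilities in turn.
\begin{itemize}
\item If $x_1>K$, a move from link 1 to link 2 saves at least $2K$ and costs at most $g+2r+2$.
\item If $x_3\ge r+4$, then $x_1\le K-2$ or $x_2\le r-2$. A move from link 3 to that link saves more than $2r$ and costs at most $g$.
\item If $x_1\le K-2$ and $x_3\le r+3$, then $x_2\ge r$. A move from link 2 to link 1 saves at least $g$ and costs $2$.
\end{itemize}
Thus $x_1\in\{K-1,K\}$ and $x_3\le r+3$. Link 3 then costs the outsider at most $7<g$, so $q_2=0$ in every NE. Assume $q_2=0$ from now on.

Suppose $x_1=K$. If $x_3\ge r+2$, then $x_2<r$, and a move from link 3 to link 2 saves more than $2r$ at cost $g$. So $x_3\le r+1$. The outsider would pay at most $3$ on link 3, and $4$ on link 1.

Suppose $x_1=K-1$. The same move excludes $x_3=r+3$. If $x_3=r+2$, moving two members from link 3 to link 2 saves at least $3r+6$ and costs $3r+\frac{11}2$. If $x_3=r+1$, moving one saves at least $r+1$ and costs $g+2<r+1$. So $x_3\le r$. The outsider would pay at most $1$ on link 3, and $2$ on link 1.

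Hence link 3 is the outsider's unique best link against every best response. It follows that $q_3=1$ in every NE, and that $q_3=1$ with any pure best response is a pure NE. Against $q_3=1$, the allocation $(K,r,r+1)$ costs the coalition
\[
B+3(r+1)=NA-\tfrac52<NA-A .
\]

\medskip\noindent\textbf{Example 4:} The optimal costs of the two stages are $r+1$ and $g^2<r$. So $NA=r+1+g^2$ and $A<1$. The coalition can split evenly in the first stage and put $g$ members on the constant link in the second. It then pays $r+g^2=NA-1<NA-A$, whatever the outsider does.

ALC has a pure NE with first-stage loads $(r+1,r)$ and nobody on the constant link. Hence $L\ge g+1$, and $G>g\ge\sqrt r-1\ge\sqrt N/2-1$. \eop

\end{document}
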